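# The window between reconstruction and rigidity for the coloring of irregular trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** The clustering and rigidity transitions of random graph coloring have counterparts on trees, where distant colors may carry some information on the root (reconstruction) or determine it (rigidity). For Poisson offspring and a large number $q$ of colors, Budzynski and Semerjian predicted that these two thresholds enclose a window of relative width about $0.129/\ln q$. We determine how far this window can be widened by changing the offspring distribution. For every Galton-Watson tree with mean offspring at most $q^2/\ln^2 q$, its relative width under edge dilution is at most $(\gamma_{\rm E}+o(1))/\ln q$, where $\gamma_{\rm E}=0.577\ldots$ is Euler's constant. The bound is attained by mixed Poisson laws with a fixed smooth mixing distribution of finite mean. For geometric offspring, the two transitions occur at the mean values $eq(\ln q+o(1))$ and $eq(\ln q+\gamma_{\rm E}+o(1))$. We also prove that for large $q$ no tree with branching number below $q(\ln q+\ln\ln q+0.811)$ is reconstructible.

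## I. Introduction

Graph coloring is a basic constraint satisfaction problem: each vertex receives one of $q$ colors, and adjacent vertices must differ. On sparse random graphs the solutions are expected to split into clusters well before they cease to exist, and at a slightly larger degree the typical clusters acquire frozen variables [1].

The cavity method locates these transitions through a problem on the local limit of the graph [2, 3]. Give the root of a locally finite tree a uniform color, and give each child, independently, a uniform color distinct from that of its parent. An observer sees the tree and the colors at depth $n$. The tree is *reconstructible* if this observation retains some information on the root as $n\to\infty$. It is *rigid* if the observation determines the root with a probability bounded away from zero. For random trees we average over the tree as well.

For regular and Poisson trees of mean offspring $c$, both transitions occur on the scale
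$$c=q(\ln q+\ln\ln q+\gamma).$$
Rigidity sets in at $\gamma=1$ [3, 4]. Sly [5] excluded reconstruction for $\gamma<1-\ln2$, and Sly and Zhang [6] established it for some $\gamma<1$. Budzynski and Semerjian [7] predicted the critical value $\gamma_{\rm d}\approx0.871$ and derived, under explicit hypotheses, the bound $\gamma_{\rm d}\ge1+\ln(2\sqrt2-2)$. The analog of their prediction for random $k$-SAT was recently proved in [8].

Less is known on other trees. It is suggested in [7] that the analysis extends to well-behaved degree distributions. Efthymiou [9] obtained bounds for general Galton-Watson trees, which match at leading order for concentrated offspring laws. Gu and Polyanskiy [10] excluded reconstruction on all trees of branching number below $(1-o(1))q\ln q$. These results do not resolve the window between the two transitions.

We ask how far below rigidity reconstruction can persist when the offspring distribution is arbitrary. We vary the density of constraints by *dilution*, keeping each edge independently with probability $p$. On a Poisson tree this replaces $c$ by $pc$, so [7] predicts that a marginally rigid Poisson tree stays reconstructible down to $1-p\approx0.129/\ln q$.

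**Theorem 1.** *Let $\varepsilon>0$ and $q\ge q_0(\varepsilon)$. Consider a Galton-Watson tree whose offspring $D$ satisfies $\mathbb ED\le q^2/\ln^2q$. If it is not rigid, then its dilution with*
$$p=1-\frac{\gamma_{\rm E}+\varepsilon}{\ln q}$$
*is not reconstructible.*

The law of $D$ may depend on $q$ in any way. The following examples show that Euler's constant is optimal.

**Theorem 2.** *Fix a positive random variable $\xi$ of mean one, and set $G(y)=\mathbb P(\xi\ge y)$ and $\kappa=\max_y yG(y)$. Assume that $G$ is $C^2$ near a maximizer. If $D$ is Poisson with random mean $c\xi$, the reconstruction and rigidity thresholds in $c$ satisfy, as $q\to\infty$,*
$$c_{\rm d}=\frac q\kappa\big(\ln q+o(1)\big),\qquad c_{\rm r}=\frac q\kappa\big(\ln q+\gamma_{\rm E}+o(1)\big).$$

An exponential $\xi$ gives the geometric law, with $\kappa=1/e$. In these examples the $\ln\ln q$ term is absent and the constants are explicit.

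The proof also identifies the quantity that governs reconstruction at leading order. It is
$$\|D\|=\sup_{y>0}y\,\mathbb P(D\ge y).$$

**Corollary 3.** *Let $\varepsilon>0$, $q\ge q_0(\varepsilon)$ and $\mathbb ED\le q^2/\ln^2q$. The Galton-Watson tree is not reconstructible if $\|D\|\le q(\ln q-\varepsilon)$. It is rigid if $\|D\|\ge q(\ln q+\ln\ln q+1+\varepsilon)$.*

If trees are compared by their branching number [11], irregularity cannot remove the $\ln\ln q$ term. The analytic bound of [7] then holds unconditionally and on every tree.

**Theorem 4.** *Let $\gamma<1+\ln(2\sqrt2-2)=0.8117\ldots$ and $q\ge q_0(\gamma)$. No locally finite tree with branching number at most $q(\ln q+\ln\ln q+\gamma)$ is reconstructible.*

Together with [6], this determines the infimum of the branching numbers of reconstructible trees to within $0.19\,q$.

Two of our tools come from information theory. The first is the less noisy order on channels [12, 13], applied to tree reconstruction in [14]; a related comparison with hard fields underlies [5]. The second is the use of the chain rule as an area theorem, familiar from coding theory [15]. The proof of Theorem 4 builds on the square root reweighting of [7].

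Section II sets up the problem. Section III studies one generation of the tree at large $q$, and Section IV deduces Theorems 1 and 2 and Corollary 3. We conclude in Section V. Theorem 4 is proved in the Appendix.

## II. The tree reconstruction problem

Throughout, $q$ is large and $L=\ln q$. The letter $C$ denotes constants that may depend on the fixed parameters ($\varepsilon$, $\gamma$, the law of $\xi$) and on nothing else.

### A. The recursion and two order parameters

A *channel* is an observation $Y$ of a uniform color $\sigma$ whose posterior $\eta=(\eta_1,\dots,\eta_q)$ has a law $Q$ invariant under permutations of the colors. Given $\sigma=a$, the law of $\eta$ is $q\eta_aQ$. Let $\tau$ be the color of an additional neighbor of the vertex carrying $\sigma$. Given $\tau=a$, the law of $\eta$ is $(1-z_a)Q$, where
$$z_a=\frac{q\eta_a-1}{q-1}\in\Big[-\frac1{q-1},1\Big],\qquad \sum_az_a=0 .$$
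If a vertex has $d$ children observed through channels $Q_1,\dots,Q_d$, its posterior is
$$\eta_a=\frac{Z_a}{\sum_bZ_b},\qquad Z_a=\prod_{i=1}^d(1-z^i_a).\tag{1}$$
Given that this vertex has color $a$, the observations have density $Z_a$ with respect to $\prod_iQ_i$. We write $\mathbb E_0$ for the expectation under this product measure.

We measure the quality of a channel in two ways:
$$x=\frac{q\,\mathbb E\eta_\sigma-1}{q-1}=(q-1)\,\mathbb Ez_1^2,\qquad w=\frac I{I_*}.$$
Here $I=I(\tau;Y)=\mathbb Eh(z_1)$ is a mutual information, $h(z)=(1-z)\ln(1-z)+z$, and $I_*=\ln\frac q{q-1}\in[\frac1q,\frac1{q-1}]$.

Both $x$ and $w$ lie in $[0,1]$, are linear in $Q$, and can only increase when observations are added. Both equal $u$ for the *erasure channel* of parameter $u$, which reveals $\sigma$ with probability $u$ and nothing otherwise. Since $\frac{q-1}{2q}z^2\le h(z)\le z^2$ on the relevant range,
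$$x\le\mathbb E\eta_\sigma,\qquad x/3\le w\le2x,\qquad qI=w\,(1+O(1/q)).\tag{2}$$

Let $J$ be an independent integer with $\mathbb P(J=j)=1/(j(j+1))$ for $j\ge1$, so that $h(y)=y\,\mathbb Ey^J$. Computing the entropy of $\tau$ given $Y$ yields
$$(q-1)\,I(\sigma;\tau\mid Y)=1-\mathbb E\sum_ah(\eta_a)=1-\mathbb E\eta_\sigma^J.\tag{3}$$
The left side also equals $(q-1)I_*(1-w)$. Hence
$$w\le\mathbb E\eta_\sigma^J\le w+1/q.\tag{4}$$

On an infinite tree, the posterior of the root given depth $n$ converges almost surely, by reverse martingale convergence. The limits obey (1), since $Z_\sigma>0$ almost surely. Reconstruction means that the limiting channel has $x>0$, or equivalently $w>0$.

### B. Comparison with hard fields

We say that $Y'$ *dominates* $Y$ if $I(U;Y)\le I(U;Y')$ for every Markov chain $U\to\tau\to\sigma\to(Y,Y')$. In this chain the law of $(U,\tau)$ is arbitrary, and $\sigma$ is uniform among the colors distinct from $\tau$. Domination implies $w\le w'$, and adding observations produces a dominating channel.

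Domination passes from a child to its parent. Indeed, let $Y_1$ be the observation below one child and $Y''$ that below the others. Then
$$I(U;Y_1,Y'')=I(U;Y'')+I(U;Y_1\mid Y''),$$
and the definition applies to the last term conditionally on $Y''$.

**Lemma 5.** *Every channel is dominated by the erasure channel of parameter $u=\min\{1,\,x/(1-q^{-1/3})\}$. That is, $I(U;Y)\le u\,I(U;\sigma)$ for all chains as above.*

*Proof.* We may assume $u<1$. All the laws $\pi$ of $\sigma$, conditioned on $U$ or not, lie in the convex set where $\pi_a=(1-\pi^0_a)/(q-1)$ for a probability vector $\pi^0$. Apply the formula
$${\rm KL}(\pi'\|\pi)=\int_0^1(1-s)\sum_a\frac{(\pi'_a-\pi_a)^2}{\pi_a+s(\pi'_a-\pi_a)}\,ds$$
to the laws of $\sigma$, and its analog to those of $Y$. It then suffices to prove, for $\pi$ in this set, that
$$q\,\mathbb E\,\frac{(\sum_a\pi_af_a\eta_a)^2}{\sum_a\pi_a\eta_a}\le u\qquad\text{whenever }\sum_a\pi_af_a=0,\ \ \sum_a\pi_af_a^2=1 .\tag{5}$$
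Put $\chi=(q\sum_a\eta_a^2-1)/(q-1)$, so that $x=\mathbb E\chi$. Let $\mathcal A$ be the event $\max_a\eta_a>q^{-1/3}$.

Outside $\mathcal A$ the denominator in (5) is at least $(1-q^{-1/3})/(q-1)$. By exchangeability,
$$q\,\mathbb E\Big[\Big(\sum_a\pi_af_a\eta_a\Big)^2;\mathcal A^c\Big]=\mathbb E[\chi;\mathcal A^c]\sum_a\pi_a^2f_a^2\le\frac{\mathbb E[\chi;\mathcal A^c]}{q-1}.$$
So $\mathcal A^c$ contributes at most $\mathbb E[\chi;\mathcal A^c]/(1-q^{-1/3})$ to (5).

On $\mathcal A$ we use Lagrange's identity and $\sum_a\pi_a\eta_a\le1/(q-1)$ to bound the fraction by
$$\sum_a\pi_af_a^2\eta_a-(q-1)\sum_{a<b}\pi_a\pi_b(f_a-f_b)^2\eta_a\eta_b .$$
By exchangeability, $\mathcal A$ contributes at most $\mathbb E[\sum_a\eta_a^2;\mathcal A]$. On this event $\chi\ge\sum_a\eta_a^2-1/q\ge(1-q^{-1/3})\sum_a\eta_a^2$. Adding the two contributions gives (5). ∎

### C. The naive reconstruction procedure

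A vertex is determined exactly when every other color appears on one of its determined children. Let $R(u)$ be the probability of this event when each of the $D$ children is determined with probability $u$. The function $R$ is continuous and nondecreasing. The Galton-Watson tree is therefore not rigid if and only if $R(u)<u$ for all $u\in(0,1]$.

We use a simplified form of this criterion. Let $M=\max(1,L+\mathcal G)$, where $\mathcal G$ is a standard Gumbel variable independent of $D$. Thus $\mathbb P(M\le y)=\exp(-qe^{-y})$ for $y\ge1$. Define
$$r(D)=\sup_{t>0}\frac{\mathbb P(Dt\ge M)}{qt}.$$
The variable $M$ has mean $L+\gamma_{\rm E}+o(1)$ and bounded variance, and $\mathbb E[1/M;M<L/2]=O(1/q)$. The identity $\mathbb E\frac1M=\frac1{\mathbb EM}+\mathbb E\frac{(M-\mathbb EM)^2}{M(\mathbb EM)^2}$ then gives
$$\mathbb E\frac1M=\frac1{L+\gamma_{\rm E}+o(1)}.\tag{6}$$

**Lemma 6.** *If $\mathbb ED<\infty$, then*
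$$q\,r(D)\,(L+\gamma_{\rm E}+o(1))\le\|D\|\le q\,r(D)\,(L+\ln L+1+o(1)).\tag{7}$$
*If moreover the tree is not rigid, then $r(D)\le1+L^{-2}$.*

*Proof.* The first inequality follows from $\mathbb P(Dt\ge M)\le t\|D\|\,\mathbb E(1/M)$. For the second, take $t=(L+\ln L)/y$, which gives $\mathbb P(Dt\ge M)\ge e^{-1/L}\,\mathbb P(D\ge y)$.

Now let $u=(q-1)t\le1$ and $dt\ge1$, so that $d\ge q-1$. A Poisson variable of mean $d'=(1-q^{-1/3})d$ exceeds $d$ with probability $O(q^{-1/3})$. With that Poisson number of children, the vertex is determined with probability
$$(1-e^{-d't})^{q-1}\ge\exp(-qe^{-d't})-C/q\ge\exp(-qe^{-dt})-CLq^{-1/3}.$$
If the tree is not rigid, it follows that
$$\mathbb P(Dt\ge M)\le R(u)+q^{-1/4}\,\mathbb P(Dt\ge1)\le qt+q^{-1/4}t\|D\|.$$
The resulting bound is trivial for $t>1/(q-1)$. By (7), $r(D)$ is finite and satisfies $r(D)\le1+2q^{-1/4}L\,r(D)$, which proves the claim. ∎

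## III. The large $q$ limit for one generation

### A. Hard fields only

**Lemma 7.** *Suppose that the children have erasure channels with parameters $u_i$, where $\sum_iu_i=(q-1)\lambda$ and $\lambda\le2L$. With $\nu=qe^{-\lambda}$, the parent satisfies*
$$x\le1-\tfrac15\min(1,\nu),\qquad x\le C\min(1,\lambda)/\nu .$$

*Proof.* Let $n$ be the number of wrong colors seen on no revealed child, so that $\eta_\sigma=1/(1+n)$. We have
$$\mathbb En=(q-1)\prod_i\Big(1-\frac{u_i}{q-1}\Big)=(1+o(1))\nu,\qquad\mathbb E\,n(n-1)\le(\mathbb En)^2.\tag{8}$$
The second moment method gives $\mathbb P(n\ge1)\ge\frac12\min(1,\mathbb En)$, hence the first bound. Chebyshev's inequality gives $x\le C/\nu$, which is the second bound when $\lambda\ge1/20$.

For $\lambda<1/20$, let $K$ be the number of revealed children. On $K<q/2$ we have $(q\eta_\sigma-1)/(q-1)\le CK/q^2$. Moreover $\mathbb P(K\ge q/2)\le(2e\lambda)^{q/2}$. Thus $x\le C\lambda/q$. ∎

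### B. The transition window for soft fields

Fix a channel with $I>0$. Let $x_d$ and $w_d$ be the parameters of a vertex with $d$ children observed through it. They pass from nearly zero to nearly one when $dI$ crosses $L$. The passage is faster if the channel is close to an erasure channel. We call the channel *polarized* if
$$x\le(1+L^{-0.44})\,w .$$

**Lemma 8.** *The following hold with $S=L^{0.55}$ for every channel, and with $S=L^{0.4}$ for polarized channels.*

*(a) If $dI\le1$, then $x_d,w_d\le C\,dI/q$.*

*(b) If $dI\le L-S$, then $x_d,w_d\le L^{-10}$.*

*(c) If $dI\le2L$, the posterior of the vertex satisfies $1/\eta_\sigma-1\le e^{L-dI+3S/4}$ with probability at least $1-2L^{-30}$.*

*(d) If $dI\ge L+S$, then $w_d\ge1-L^{-10}$.*

*Proof.* For (a), replace the children by erasure channels using Lemma 5. Then $\lambda\le4dI$, and Lemma 7 and (2) apply.

For the other statements we first show that $\ln Z_\sigma$ concentrates. Write $z=z_1$. For $|\theta|\le1/4$, Taylor's formula gives
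$$\ln\mathbb E(1-z)^{1+\theta}-\theta I\le\frac{\theta^2}2\,\mathbb E\Big[(1-z)\ln^2(1-z)\,e^{|\ln(1-z)|/4}\Big]\le C\theta^2\,\mathbb E\big[z^2\sqrt{1-z}\big].$$
The last expectation is at most $CI$ by (2).

To improve this for a polarized channel, note that
$$z^2-h(z)=(1-z)\big(-z-\ln(1-z)\big)\ge\tfrac13z^2(1-z).$$
Polarization therefore gives $\mathbb E[z^2(1-z)]\le CIL^{-0.44}$. By Cauchy-Schwarz, $\mathbb E[z^2\sqrt{1-z}]\le CIL^{-0.22}$.

Apply Chernoff's bound with $\theta=\pm L^{-1/2}$ in general, and with $\theta=\pm L^{-0.39}$ in the polarized case. For $dI\le2L$ we obtain
$$\mathbb P\big(|\ln Z_\sigma-dI|>S/2\big)\le Ce^{-|\theta|S/2}\le L^{-30}.\tag{9}$$

Statement (b) follows from (2), (9) and
$$\mathbb E\big[\eta_\sigma;Z_\sigma\le qe^{-S/2}\big]=\frac1q\sum_a\mathbb E_0\big[Z_a\eta_a;Z_a\le qe^{-S/2}\big]\le e^{-S/2}.$$

Since $\mathbb Ez_1z_2\le0$, we have $\mathbb E_0Z_1Z_2\le1$, and hence $\mathbb E\sum_{a\ne\sigma}Z_a\le q$. Markov's inequality and (9) give (c).

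By monotonicity it suffices to prove (d) for the smallest admissible $d$. There (c) gives $\mathbb E(1-\eta_\sigma)\le3L^{-30}$. Consequently
$$1-\mathbb E\eta_\sigma^J\le\mathbb P(J>L^{15})+L^{15}\,\mathbb E(1-\eta_\sigma)\le4L^{-15},$$
and (4) concludes. ∎

### C. The origin of Euler's constant

Start from an arbitrary observation and add revealed children. The next lemma bounds the growth of $w$ by a mixture of shifted Gumbel distribution functions, and controls the mean shift by an entropy.

**Lemma 9.** *Let $Y$ be a channel with posterior $\eta$. Let $\Gamma$ be a sum of $J$ standard exponential variables, all independent of $(\sigma,Y)$, and set*
$$N=\sum_{a\ne\sigma}\omega_a,\qquad\omega_a=1-e^{-\Gamma\eta_a/\eta_\sigma}.$$
*Add to $Y$ the colors of a Poisson number of children, of mean $(q-1)s$. The resulting channel satisfies*
$$w\le\mathbb E\exp(-Ne^{-s}).$$
*Moreover*
$$\mathbb E\ln(1+N)\ge H(\sigma\mid Y)-\gamma_{\rm E}.$$

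*Proof.* Each wrong color $a$ is absent from the added children with probability $e^{-s}$, independently of the others. Let $\epsilon_a$ indicate this event. The new posterior of the true color is
$$\eta'_\sigma=\Big(1+\sum_{a\ne\sigma}\epsilon_a\eta_a/\eta_\sigma\Big)^{-1}.$$
Since $\mathbb Ee^{-v\Gamma}=\mathbb E(1+v)^{-J}$ for $v\ge0$,
$$\phi(s):=\mathbb E(\eta'_\sigma)^J=\mathbb E\prod_{a\ne\sigma}(1-e^{-s}\omega_a).$$
The first assertion now follows from (4).

Let $\tau_1,\tau_2,\dots$ be the colors of infinitely many children. They determine $\sigma$, so the chain rule gives
$$H(\sigma\mid Y)=\sum_{j\ge0}I(\sigma;\tau_{j+1}\mid Y,\tau_1,\dots,\tau_j)=\int_0^\infty(1-\phi(s))\,ds .$$
The second equality uses (3), and the fact that the probability of exactly $j$ added children integrates in $s$ to $1/(q-1)$.

Finally, $1-y\omega\ge(1-y)^\omega$ for $y,\omega\in[0,1]$. With $y=e^{-s}$ and $\psi$ the digamma function,
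$$H(\sigma\mid Y)\le\mathbb E\int_0^1\frac{1-(1-y)^N}y\,dy=\mathbb E\,\psi(1+N)+\gamma_{\rm E}\le\mathbb E\ln(1+N)+\gamma_{\rm E}.\qquad∎$$

## IV. The limit of large distance

### A. A lower bound for general offspring distributions

**Proposition 10.** *Let $\varepsilon>0$ and $q\ge q_0(\varepsilon)$. Suppose that $\mathbb ED\le q^2/L^2$, $r(D)\le2$ and*
$$p\,r(D)\le1-\frac{\gamma_{\rm E}+\varepsilon}L .$$
*Then the Galton-Watson tree diluted with probability $p$ is not reconstructible.*

*Proof.* Take the limiting channel of the diluted tree, and erase its output with probability $1-p$. This describes what a vertex learns from one of its $D$ original children. The parameters of this channel obey
$$x=p\,\mathbb Ex_D,\qquad w=p\,\mathbb Ew_D .$$
Suppose that $w>0$.

*Vertices of small degree.* By (7), $\mathbb P(DI\ge1)\le I\|D\|\le CLw$. For any $S$ allowed in Lemma 8, parts (a) and (b) give
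$$\mathbb E[x_D+w_D;\,DI<L-S]\le\frac{CI\,\mathbb ED}q+CL^{-9}w\le\frac{Cw}{L^2}.\tag{10}$$

*Polarization.* Use (10) with $S=L^{0.55}$, together with (7) and $p\,r(D)\le1$:
$$x\le\frac{pI\|D\|}{L-L^{0.55}}+\frac{Cw}{L^2}\le(1+CL^{-0.45})\,w .$$
The channel is thus polarized. From now on $S=L^{0.4}$.

*The first children.* Let $d_0=\lfloor(L-2S)/I\rfloor$. Apply Lemma 9 to the observation $Y$ coming from $d_0$ children, and put
$$V=\min\{\ln(1+N),\,5S\}.$$
We have $N\le\Gamma(1/\eta_\sigma-1)$, and $\mathbb P(\Gamma>e^S)\le\mathbb P(J>e^{S/2})+e^{-S/2}\le2e^{-S/2}$. By Lemma 8(c), the truncation in $V$ is active with probability $O(L^{-30})$. Since $\ln(1+N)\le L$, it changes the mean by $o(1)$.

The observations below the children are independent given $\sigma$, so $H(\sigma\mid Y)\ge L-d_0I\ge2S$. Hence
$$\mathbb EV\ge2S-\gamma_{\rm E}-o(1).\tag{11}$$

*The remaining children.* Suppose that $L-S\le dI\le L+5S$. Replace the last $d-d_0$ children by the erasure channels of Lemma 5. By polarization and $SL^{-0.44}\to0$, the expected number revealed is at most
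$$(q-1)\big(dI-L+2S+o(1)\big).$$
Set $s=dI-L+2S+\varepsilon/4$. By Chebyshev's inequality, an independent Poisson variable of mean $(q-1)s$ exceeds the number revealed, except with probability $O(S/q)$. Lemma 9, together with $e^V\le1+N$ and $s\ge S$, gives
$$w_d\le\mathbb E\exp(-Ne^{-s})+O(S/q)\le\mathbb E\exp(-e^{V-s})+L^{-10}.$$

Introduce the random variable
$$t=I\Big(1+\frac{2S-V+\varepsilon/2}L\Big),$$
whose law does not depend on $d$. Since $S^2/L\to0$, we have $dt\ge L+s-V$ in this range of $d$. Therefore
$$w_d\le\mathbb E\exp(-qe^{-dt})+L^{-10}.\tag{12}$$
If $dI>L+5S$, then $dt\ge L+S$ and (12) is trivial. So (12) holds whenever $dI\ge L-S$, and for these degrees $dt\ge1$.

*Averaging.* Average (12) over $D$, and apply the definition of $r(D)$ for each value of $t$. With (10) and (11),
$$w\le p\,r(D)\,q\,\mathbb Et+\frac{Cw}{L^2}\le w\Big(1-\frac{\gamma_{\rm E}+\varepsilon}L\Big)\Big(1+\frac{\gamma_{\rm E}+\varepsilon/2+o(1)}L\Big)<w .$$
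This is a contradiction. ∎

*Proof of Theorem 1.* By Lemma 6, $r(D)\le1+L^{-2}$. Apply Proposition 10 with $\varepsilon/2$. ∎

*Proof of Corollary 3.* Under the first hypothesis, (7) gives $r(D)\le1-(\gamma_{\rm E}+\varepsilon/2)/L$, and Proposition 10 applies with $p=1$. Under the second, (7) gives $r(D)>1+L^{-2}$, so the tree is rigid by Lemma 6. ∎

### B. Broad distributions attain the bound

We now prove Theorem 2. Dilution replaces $c$ by $pc$, so both thresholds are well defined by monotonicity. We show, for each $\varepsilon>0$ and large $q$, that
$$\kappa c_{\rm r}\ge q(L+\gamma_{\rm E}-\varepsilon),\qquad\kappa c_{\rm d}\le q(L+\varepsilon).\tag{13}$$
This suffices. Indeed, Theorem 1 gives $c_{\rm d}\ge c\,(1-(\gamma_{\rm E}+\varepsilon)/L)$ for every $c<\min(c_{\rm r},q^2/L^2)$, and together with (13) this yields the two remaining inequalities.

*The rigidity threshold.* Let $M'$ be the maximum of $q-1$ independent standard exponential variables. Then
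$$R(u)=\mathbb E\big(1-e^{-c\xi u/(q-1)}\big)^{q-1}=\mathbb E\,G\Big(\frac{(q-1)M'}{cu}\Big)\le\frac{\kappa cu}{q-1}\,\mathbb E\frac1{M'}.$$
The variable $M'$ has the three properties used to derive (6). The first inequality in (13) follows.

*The reconstruction threshold.* Let $y_*$ be the maximizer in the statement of the theorem, and set $w_*=G(y_*)$. Then
$$\kappa=y_*w_*,\qquad G'(y_*)=-w_*/y_* .$$
Take $c=q(L+\varepsilon)/\kappa$ and $S=L^{0.4}$.

We show by induction that, at every depth, discarding information turns the channel of the root into a polarized channel with $w=w_*$. This implies reconstruction. At depth zero we use the erasure channel of parameter $w_*$.

Suppose that the children have such a channel, with outputs $Y_1,Y_2,\dots$. Write $Y^j=(Y_1,\dots,Y_j)$. The chain rule and Lemma 5, applied with $U=Y^j$, give
$$dI-L\le dI-I(\sigma;Y^d)=\sum_{j<d}I(Y^j;Y_{j+1})\le uI_*\sum_{j<d}w_j\le(1+2L^{-0.44})\,I\sum_{j<d}w_j .\tag{14}$$

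Put $d_-=\lfloor(L-S)/I\rfloor$ and $d_+=\lceil(L+S)/I\rceil$. Let $T$ be an integer variable in $[d_-,d_+]$, independent of $D$, with
$$\mathbb P(T\le j)=w_j\qquad\text{for }d_-\le j<d_+ .$$
By Lemma 8(d), $w_j\ge\mathbb P(T\le j)-L^{-10}$ for every $j$. By Lemma 8(b) and (14) at $d=d_+$,
$$I\,\mathbb ET=d_+I-I\sum_{d_-\le j<d_+}w_j\le L+o(1).$$
Since $cI=(L+\varepsilon+o(1))/y_*$, we obtain
$$\frac Tc=y_*+O(S/L),\qquad\frac{\mathbb ET}c\le y_*\Big(1-\frac{\varepsilon-o(1)}L\Big).$$

Let $\Gamma_j$ be a sum of $j$ standard exponential variables. For $j/c$ near $y_*$,
$$\mathbb P(D\ge j)=\mathbb EG(\Gamma_j/c)=G(j/c)+O(c^{-1/2}).$$
Write $w'=\mathbb Ew_D$ and $x'=\mathbb Ex_D$ for the parameters of the parent. Expanding $G$ at $y_*$ and using $S^2/L^2=o(1/L)$, we find
$$w'\ge\mathbb E\,G(T/c)-2L^{-10}\ge w_*\Big(1+\frac{\varepsilon-o(1)}L\Big)\ge w_* .$$
By Lemma 8(b) and (d),
$$x'-w'\le\mathbb P(d_-<D<d_+)+L^{-10}\le CS/L=CL^{-0.6}.$$
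The channel of the parent is therefore polarized. Erasing its output with probability $1-w_*/w'$ preserves polarization and restores $w=w_*$. This completes the induction and the proof of Theorem 2. ∎

## V. Conclusions and perspectives

Among Galton-Watson trees with mean offspring at most $q^2/\ln^2q$, the widest possible window of reconstruction without rigidity has relative width $(\gamma_{\rm E}+o(1))/\ln q$. This is about four and a half times the width predicted for Poisson trees.

The extremal examples have a simple interpretation. When the degree distribution is smooth on the scale $q\ln q$, only the mean location of the transition at a single vertex matters. For rigidity this is the coupon collector time, $q(\ln q+\gamma_{\rm E}+o(1))$. For reconstruction it is the entropy of one color divided by the information carried by one edge, $q(\ln q+o(1))$.

Several questions remain. We do not claim that the constant of Theorem 4 is optimal, and we do not know whether it can be raised to $\gamma_{\rm d}$ for all trees. Our statements concern trees, and their consequences for the geometry of solutions on finite random graphs rest on the cavity method. Finally, we have not treated the hypergraph bicoloring problem of [7].

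## Appendix: The case of arbitrary trees

We prove Theorem 4. After slightly increasing $\gamma$, it suffices to treat trees with branching number strictly below
$$b=(q-1)\Lambda,\qquad\Lambda=L+\ln L+\gamma .$$
By the definition of the branching number, such a tree has finite cutsets $\Pi$ with $\sum_{v\in\Pi}b^{-|v|}$ arbitrarily small. Here $|v|$ is the depth of $v$.

Reveal the colors on $\Pi$. This is at least as informative as revealing any sufficiently deep level. Set $m_v=1$ on $\Pi$, and above $\Pi$ set
$$m_v=\min\Big\{1,\ \frac1b\sum_{i\text{ child of }v}m_i\Big\}.$$
Put $\delta_v=\Lambda(1-m_v)$. We shall find a constant $A$ such that $w\le m_v$ at every vertex with $\delta_v\ge A$. Since $m_{\rm root}\le\sum_{v\in\Pi}b^{-|v|}$, this proves the theorem.

### 1. Channels with two candidate colors

For $\alpha\in[1/2,3/4]$ define
$$F(y,y')=\min(y,y')^\alpha\max(y,y')^{1-\alpha}=\sqrt{yy'}\,e^{-(\alpha-1/2)|\ln(y/y')|}.$$
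The triangle inequality gives $F(y_1y_2,y_1'y_2')\ge F(y_1,y_1')F(y_2,y_2')$.

The ratio $(y^\alpha+(1-y)^\alpha-1)/F(y,1-y)$ extends continuously to $(y,\alpha)\in[0,1]\times[1/2,3/4]$. At $\alpha=1/2$ it equals
$$\frac2{1+\sqrt y+\sqrt{1-y}}\ge2\sqrt2-2 .$$
We can therefore fix $\alpha>1/2$ and $\beta,\varepsilon>0$ such that
$$y^\alpha+(1-y)^\alpha-1\ge\beta F(y,1-y),\qquad(1-2\varepsilon)\beta\ge e^{\gamma-1}.\tag{A1}$$
Below we choose a cutoff $K$, then $A$, and finally take $q$ large.

A *pair channel* of parameter $m$ is one whose posterior is either a point mass, or is $(y,1-y)$ on a pair of colors with $|\ln(y/(1-y))|\le K$, and which satisfies
$$2\,\mathbb E\big[y^\alpha+(1-y)^\alpha-1;\ \text{pair}\big]=1-m .$$
The probability of a pair is then at most $C_K(1-m)$.

**Claim.** *If $\delta_v<A$, the channel of $v$ is dominated by a pair channel of parameter $m_v$. If $\delta_v\ge A$, it is dominated by the erasure channel of parameter $m_v$.*

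The claim gives the required bound on $w$. It is trivial when $\delta_v=0$, in particular on $\Pi$. We proceed by induction towards the root. Let $\delta=\delta_v>0$, and replace each child by the channel provided by the claim. Then
$$\sum_im_i=(q-1)(\Lambda-\delta).$$
From now on $\eta$ and $x$ refer to the resulting channel of $v$.

### 2. The case $\delta\le3A$

For a single child, the average of $F(1-z_1,1-z_2)$ over color permutations equals:

- $1$ for an erased output;
- $1-\frac1{q-1}$ for a point mass;
- $1-\frac{3-2y^\alpha-2(1-y)^\alpha}{q-1}+O(q^{-2})$ for a pair.

Both types of children therefore satisfy
$$\mathbb EF(1-z_1,1-z_2)=1-\frac{m_i}{q-1}+O(m_i/q^2).$$
By (1), homogeneity and the multiplicative inequality for $F$,
$$B:=\mathbb E\sum_{a\ne a'}F(\eta_a,\eta_{a'})=(q-1)\,\mathbb E_0F(Z_1,Z_2)\ge(1-o(1))\frac{e^{\delta-\gamma}}L .\tag{A2}$$
We show that most of $B$ comes from pairs with a bounded likelihood ratio.

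*Large ratios.* Let $\mu$ be the image of $(q-1)\sqrt{Z_1Z_2}\prod_iQ_i$ under $H=\ln(Z_1/Z_2)$. Then $B=\int e^{-(\alpha-1/2)|H|}\,d\mu$. The Fourier transform of $\mu$ is $q-1$ times the product over the children of
$$\mathbb E\big[(1-z_1)^{1/2+\mathrm it}(1-z_2)^{1/2-\mathrm it}\big].$$
Each factor is real by symmetry and equals $1+O(1/q)$ uniformly in $t$. The transform is thus positive.

The function $\Delta(H)=(1-|H|)_+$ has a nonnegative Fourier transform. Hence, for every $H_0$,
$$\int\Delta(H-H_0)\,d\mu\le\int\Delta\,d\mu\le2B .$$
Every unit interval consequently has mass at most $4B$. Choose $K=K(\alpha,\varepsilon)$ so that the terms with $|H|>K$ contribute at most $\varepsilon B$ to (A2).

*Three or more candidates.* Let $n$ be the number of wrong colors seen on no revealed child. The posterior is supported on at most $n+1$ colors, so
$$\sum_{a\ne a'}F(\eta_a,\eta_{a'})\le\Big(\sum_a\sqrt{\eta_a}\Big)^2-1\le n .$$
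Child $i$ is revealed with probability at least $m_i(1-C_{K,A}/L)$. As in (8),
$$\mathbb E[n;n\ge2]\le\mathbb E\,n(n-1)\le C_{K,A}/L^2 .$$

Let $\mathcal P$ be the event that the posterior is a pair $(y,1-y)$ with $|\ln(y/(1-y))|\le K$. The last two estimates and (A2) give, for large $q$,
$$2\,\mathbb E[F(y,1-y);\mathcal P]\ge(1-2\varepsilon)\frac{e^{\delta-\gamma}}L.\tag{A3}$$

Suppose first that $\delta<A$, and reveal the color outside $\mathcal P$. By (A1) and (A3), this gives a pair channel whose parameter $m$ satisfies
$$1-m\ge e^{\delta-1}/L\ge\delta/\Lambda .$$
Revealing the color with a suitable additional probability makes the parameter exactly $m_v$.

Suppose next that $A\le\delta\le3A$. Then (A3) gives
$$1-x\ge\mathbb E[2y(1-y);\mathcal P]\ge\frac{e^\delta}{C_KL}.$$
The constant does not depend on $A$. For $A$ large enough the right side is at least $2\delta/\Lambda$. Thus $x/(1-q^{-1/3})\le m_v$, and Lemma 5 gives the claim.

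### 3. The case $\delta>3A$

Reveal the colors of all children that have pair channels. Each of them has $m_i\ge1-A/\Lambda$. We are then in the setting of Lemma 7, with
$$\lambda\le\frac{\Lambda-\delta}{1-A/\Lambda}\le\min\{\Lambda-\delta+A,\ 2\Lambda m_v\},\qquad\nu\ge\frac{e^{2\delta/3-1}}L .$$
If $\delta\le\Lambda/10$, the first bound of that lemma gives $1-x\ge2\delta/\Lambda$, provided $A$ is large enough. If $\delta>\Lambda/10$, then $\nu\ge q^{1/20}$, and the second bound gives
$$x\le C\Lambda m_v\,q^{-1/20}\le m_v/2 .$$
In both cases Lemma 5 yields domination by the erasure channel of parameter $m_v$. This proves the claim and Theorem 4. ∎
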